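# SHARP ACCURACY BOUNDS FOR ADMM ON NONSEPARABLE NONCONVEX PROBLEMS WITH BLOCKWISE LIPSCHITZ GRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the classical alternating direction method of multipliers (ADMM) for minimizing $f_1(x)+f_2(y)+H(x,y)$ subject to $Ax+y=b$, when no joint Lipschitz constant of $\nabla H$ is available. We assume that the three terms are bounded below, $\nabla f_2$ is Lipschitz, $A^TA\succeq\mu I\succ0$, and each partial gradient of $H$ is uniformly Lipschitz in its own block, with constants $L_2$ and $L_3$. For a large penalty $\beta$ and bounded initial energy, the best residual along a run has worst-case order exactly $\beta\exp(-\kappa\beta\sqrt{\mu/(L_2L_3)})$. Here $\kappa=\sqrt{2-\sqrt2}$ for semiconvex $f_1$, and $\kappa=1-1/\sqrt2$ for general lower semicontinuous $f_1$. Hence a penalty of order $\log(1/\epsilon)$ is necessary and sufficient to guarantee accuracy $\epsilon$ on this class, and the best fixed penalty needs $\Theta(\epsilon^{-2}\log(1/\epsilon))$ iterations. We also give one problem with the Kurdyka–Łojasiewicz property on which, for every penalty, ADMM converges only if it starts at the solution.

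**Key words:** *alternating direction method of multipliers, nonconvex optimization, coupled objective function, blockwise Lipschitz continuity, worst-case analysis*

**Mathematics Subject Classification:** *90C26, 65K10, 49M27, 90C60*

## 1 Introduction

This paper concerns the linearly constrained model

$$\min\ f_1(x)+f_2(y)+H(x,y)\quad \text{s.t.}\quad Ax+y=b,\tag{1.1}$$

in which $f_1:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous, $f_2$ and $H$ are continuously differentiable, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. For a penalty $\beta>0$, its augmented Lagrangian is

$$\mathcal L_\beta(x,y,\lambda):=f_1(x)+f_2(y)+H(x,y)-\langle\lambda,Ax+y-b\rangle+\frac\beta2\|Ax+y-b\|^2,\tag{1.2}$$

and ADMM computes $w^k:=(x^k,y^k,\lambda^k)$ by

$$\begin{cases}x^{k+1}\in\operatorname{argmin}_x\mathcal L_\beta(x,y^k,\lambda^k),\\ y^{k+1}\in\operatorname{argmin}_y\mathcal L_\beta(x^{k+1},y,\lambda^k),\\ \lambda^{k+1}=\lambda^k-\beta(Ax^{k+1}+y^{k+1}-b).\end{cases}\tag{1.3}$$

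Nonconvex problems with $H\equiv0$ are treated in [7, 10, 16], and Themelis and Patrinos [15] found tight penalty bounds for them. The work closest to ours is that of Guo, Han and Wu [6], who allow a coupling term. For semiconvex $f_1$ and injective $A$, they prove that bounded runs of (1.3) converge under the Kurdyka–Łojasiewicz (KL) property once $\beta$ exceeds a threshold. That threshold involves two kinds of constants for $H$. The first are the block constants $L_2,L_3$ in

$$\begin{aligned}\|\nabla_yH(x,y)-\nabla_yH(x,y')\|&\le L_2\|y-y'\|,\\ \|\nabla_xH(x,y)-\nabla_xH(x',y)\|&\le L_3\|x-x'\|.\end{aligned}\tag{1.4}$$

The second is a Lipschitz constant $M$ of the full gradient $\nabla H$ on a set containing the iterates.

The same two hypotheses occur in the analysis of proximal alternating linearized minimization [2]. There the step sizes depend only on the block constants, and $M$ is used only in the proof. This suggests a question: *what does ADMM guarantee if its penalty is also chosen without reference to $M$?*

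To our knowledge this has not been considered. The analyses of coupled problems in [3, Assumption 1], [11, (A3)] and [16, Theorem 2] all assume a joint or cross-block Lipschitz bound. Yuan [18] weakens smoothness in another direction, using a modified method with increasing penalties for separable objectives.

We show that the block constants do not guarantee convergence, but do guarantee an error that is exponentially small in $\beta$. Put $\operatorname{res}(w):=\operatorname{dist}(0,\partial\mathcal L_\beta(w))$. Consider the problems satisfying Assumption 3.1 with given constants, and the runs whose initial energy (3.1) is at most $2$. Theorems 3.6 and 4.1 show that, for all large $\beta$, the worst case over these runs satisfies

$$\sup\ \inf_{k\ge1}\operatorname{res}(w^k)\ \asymp\ \beta\exp\Big(-\kappa\beta\sqrt{\frac{\mu}{L_2L_3}}\Big).\tag{1.5}$$

Here $\kappa=\sqrt{2-\sqrt2}$ for semiconvex $f_1$ and $\kappa=1-1/\sqrt2$ for general $f_1$. The two sides agree up to factors independent of $\beta$ and of the dimension. The upper bound needs neither bounded iterates nor the KL property. It does require (1.4) at all points, whereas [6] bounds the block constants only along the iterates.

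Section 2 derives a cross-block estimate from (1.4). Section 3 proves the upper bound in (1.5). Section 4 contains the matching cycles, the iteration complexity, and a problem on which no penalty gives convergence. Section 5 concludes.

## 2 Preliminaries

Norms are Euclidean, $\log^+t:=\log\max\{1,t\}$, and $\partial$ is the limiting subdifferential. We use Fermat's rule and the sum rule with a smooth function [14]. A function $f$ is semiconvex with constant $\omega\ge0$ if $f+\frac\omega2\|\cdot\|^2$ is convex.

**Lemma 2.1.** *If $\nabla\phi$ is $L$-Lipschitz, then*

$$|\phi(z+v)-\phi(z)-\langle\nabla\phi(z),v\rangle|\le\tfrac L2\|v\|^2.\tag{2.1}$$

*If moreover $\phi\ge0$, then*

$$\sqrt{\phi(z+v)}\le\sqrt{\phi(z)}+\sqrt{L/2}\,\|v\|.\tag{2.2}$$

*Proof.* Inequality (2.1) is the descent lemma [13]. The choice $v=-\nabla\phi(z)/L$ gives $\|\nabla\phi(z)\|^2\le2L\phi(z)$. Inserting this in (2.1) gives (2.2). □

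It is classical that bounded pure second derivatives do not force a bounded mixed derivative [4, 12], and that the loss is logarithmic; see [1] for estimates of this type. We need the following dimension-free version. Its leading coefficient $\sqrt{L_2L_3}$ enters the exponent in (1.5).

**Lemma 2.2.** *Let $H\ge0$ be continuously differentiable and satisfy (1.4) everywhere. For all $x,x',y$ and all $\tau\ge0$,*

$$\|\nabla_yH(x',y)-\nabla_yH(x,y)\|\le\sqrt{L_2L_3}\,(\tau+5)\|x'-x\|+e^{-\tau}\sqrt{L_2H(x,y)}.\tag{2.3}$$

*The same holds with the two blocks, and the constants $L_2,L_3$, interchanged.*

*Proof.* For unit vectors $p,q$, let $h(s,t):=H(x+sp/\sqrt{L_3},\,y+tq/\sqrt{L_2})$. Then $h_s$ is $1$-Lipschitz in $s$ and $h_t$ is $1$-Lipschitz in $t$. For $a>0$ set

$$D(a):=h(a,a)-h(a,-a)-h(-a,a)+h(-a,-a),\qquad\Gamma(a):=\frac{D(a)}{4a^2}.$$

Fix $a$. The functions $\phi(s):=h(s,a)-h(s,-a)$ and $\chi(t):=h(a,t)-h(-a,t)$ have $2$-Lipschitz derivatives, and

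$$D(a)=\phi(a)-\phi(-a)=\chi(a)-\chi(-a),\qquad D'(a)=\phi'(a)+\phi'(-a)+\chi'(a)+\chi'(-a).$$

Expanding $\phi(0)$ about $a$ and about $-a$ by (2.1) gives $|a\phi'(a)+a\phi'(-a)-D(a)|\le2a^2$, and likewise for $\chi$. Hence $|aD'(a)-2D(a)|\le4a^2$, that is, $|\Gamma'(a)|\le1/a$.

Let $a_0:=\sqrt{H(x,y)}$. If $a\ge a_0$, then (2.2) gives $0\le h(\pm a,\pm a)\le(a_0+\sqrt2a)^2\le6a^2$, so $|\Gamma(a)|\le3$. Integrating the bound on $\Gamma'$, we obtain for every $a>0$

$$|\Gamma(a)|\le3+\log^+(a_0/a)\le3+\tau+e^{-\tau}a_0/a.$$

Finally, (2.1) gives $|\phi(s)-2ah_t(s,0)|\le a^2$ and $|\phi(a)+\phi(-a)-2\phi(0)|\le2a^2$. Therefore

$$|h_t(a,0)-h_t(0,0)|\le\frac{\frac12|D(a)|+3a^2}{2a}\le(\tau+5)a+e^{-\tau}a_0.$$

Choose $p$ in the direction of $x'-x$, put $a=\sqrt{L_3}\|x'-x\|$, and maximize over $q$. □

## 3 Accuracy

The upper bound is proved under the following hypotheses.

**Assumption 3.1.** *For given positive constants $L_1,L_2,L_3$ and $\mu\le\bar\mu$:*

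(i) *$f_1,f_2,H$ are bounded below and, after adding constants, nonnegative;*

(ii) *$\nabla f_2$ is $L_1$-Lipschitz, and (1.4) holds everywhere;*

(iii) *$\mu I\preceq A^TA\preceq\bar\mu I$.*

We treat two cases together.

* **Case (S):** $f_1$ is semiconvex with a given constant $\omega\ge0$, and $\kappa:=\sqrt{2-\sqrt2}$.
* **Case (G):** $f_1$ is any proper lower semicontinuous function, and $\kappa:=1-1/\sqrt2$.

In this section, constants depend only on $L_1,L_2,L_3,\mu,\bar\mu$ and, in case (S), on $\omega$. The constant $C$ may change from line to line. Write

$$\ell:=\sqrt{L_2L_3/\mu},\qquad L:=L_1+L_2,\qquad g(x,y):=f_2(y)+H(x,y).$$

The subproblems in (1.3) are coercive and lower semicontinuous, so they have solutions. Any choice of solutions is allowed. The optimality condition for $y$ gives $\lambda^k=\nabla_yg(x^k,y^k)$ for $k\ge1$. By a *run* we mean a sequence generated by (1.3) for which this also holds at $k=0$, with $x^0\in\operatorname{dom}f_1$. Every ADMM sequence becomes a run when its first point is dropped.

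For a run, define

$$u^k:=b-Ax^k,\qquad r^k:=u^k-y^k,\qquad d^k:=u^k-u^{k-1},\qquad F_k:=f_1(x^k)+g(x^k,u^k),$$

with the convention $d^0=r^{-1}=0$. Its *initial energy* is

$$E:=F_0+\beta\|r^0\|^2.\tag{3.1}$$

For a feasible start, $E$ is the initial objective value. We have

$$\lambda^{k+1}-\lambda^k=\beta r^{k+1},\qquad y^{k+1}-y^k=d^{k+1}-r^{k+1}+r^k.\tag{3.2}$$

Consequently,

$$\sum_{k=1}^N\|y^k-y^{k-1}\|^2\le6Z_N,\qquad\text{where}\quad Z_N:=\sum_{k=0}^N\big(\|d^k\|^2+\|r^k\|^2\big).\tag{3.3}$$

The first lemma bounds the objective by the quantities

$$W_{i,j}:=\frac1\beta\|\lambda^j-\lambda^i\|^2-\kappa^2\beta\|u^j-u^i\|^2.$$

In case (S) it compares each new iterate with two earlier ones, in the spirit of the multiplier technique of [9].

**Lemma 3.2.** *There are numbers $a_k\in[\frac12,3]$ and $a\in\{0,\frac14\}$ such that every run satisfies, for all $N\ge1$,*

$$F_N\le C(E+Z_N)+\sum_{k=1}^Na_kW_{k-1,k}+a\sum_{k=2}^NW_{k-2,k}.\tag{3.4}$$

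*Proof.* Put $\gamma:=\sqrt2-1$ and $\nu:=1-1/\sqrt2$, so that $\gamma=1-2\nu$. Fix $k$, abbreviate $(d,r,d_+,r_+):=(d^k,r^k,d^{k+1},r^{k+1})$, and let

$$z_k:=\|d\|^2+\|d_+\|^2+\|r^{k-1}\|^2+\|r\|^2+\|r_+\|^2.$$

Then $\sum_{k=0}^{N-1}z_k\le3Z_N$.

Let $\psi_k:=\mathcal L_\beta(\cdot,y^k,\lambda^k)$. Expanding $g(x^j,y^k)$ and $g(x^j,u^j)$ about $y^j$ by (2.1) shows that $\psi_k(x^j)$ differs from

$$F_j+\langle\lambda^j-\lambda^k,y^k-u^j\rangle+\tfrac\beta2\|y^k-u^j\|^2$$

by at most $\frac L2(\|y^k-y^j\|^2+\|r^j\|^2)$. By (3.2), the following therefore hold up to errors of modulus at most $Cz_k$:

$$\begin{aligned}\psi_k(x^{k+1})&\simeq F_{k+1}-\beta\langle r_+,r+d_+\rangle+\tfrac\beta2\|r+d_+\|^2,\\ \psi_k(x^k)&\simeq F_k+\tfrac\beta2\|r\|^2,\\ \psi_k(x^{k-1})&\simeq F_{k-1}-\beta\langle r,d-r\rangle+\tfrac\beta2\|d-r\|^2\qquad(k\ge1).\end{aligned}\tag{3.5}$$

*Case (G).* Here $\kappa=\nu$. With $s:=d_+-r_+$, the inequality $\psi_k(x^{k+1})\le\psi_k(x^k)$ gives

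$$F_{k+1}-F_k\le\beta\big(-\langle r,s\rangle-\tfrac12\|s\|^2+\tfrac12\|r_+\|^2\big)+Cz_k.$$

Set $V_k:=F_k+\frac\beta{2\gamma}\|r^k\|^2$. Since $-\langle r,s\rangle\le\frac1{2\gamma}\|r\|^2+\frac\gamma2\|s\|^2$,

$$\begin{aligned}V_{k+1}-V_k&\le\beta\big((1+\tfrac1{\sqrt2})\|r_+\|^2-\nu\|s\|^2\big)+Cz_k\\&=(1+\sqrt2)W_{k,k+1}-\beta\|\nu d_+-r_+\|^2+Cz_k.\end{aligned}$$

As $V_0\le2E$ and $V_N\ge F_N$, summation proves (3.4).

*Case (S).* Here $\kappa^2=2\nu$. The function $\psi_k(x)-\frac\beta2\|Ax\|^2+\frac{\omega+L_3}2\|x\|^2$ is convex, and $x^{k+1}$ minimizes $\psi_k$. Thus

$$\psi_k(x)\ge\psi_k(x^{k+1})+\tfrac\beta2\|A(x-x^{k+1})\|^2-\tfrac{\omega+L_3}2\|x-x^{k+1}\|^2.$$

Take $x=x^k$ and $x=x^{k-1}$, and use (3.5) and Assumption 3.1(iii). With

$$Q:=\langle r,r_+-d_+\rangle+\langle r_+,d_+\rangle-\|d_+\|^2,\qquad Q':=\|r\|^2-2\langle r,d\rangle-\langle d,d_+\rangle,$$

we obtain

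$$F_{k+1}-F_k\le\beta Q+Cz_k\qquad(k\ge0),\tag{3.6}$$

$$F_{k+1}-F_{k-1}\le\beta(Q+Q')+Cz_k\qquad(k\ge1).\tag{3.7}$$

Introduce the quadratic form

$$P(d,r):=\tfrac\nu2\|d-2r\|^2+\big(\tfrac{3\sqrt2}4-1\big)\|r\|^2\ \ge\ \tfrac1{20}\|r\|^2.$$

It satisfies the identity

$$\begin{aligned}Q+\nu Q'+P(d_+,r_+)-P(d,r)={}&\tfrac12\big(\|r_+\|^2-\kappa^2\|d_+\|^2\big)\\&+\tfrac14\big(\|r+r_+\|^2-\kappa^2\|d+d_+\|^2\big)\\&-\tfrac1{4\gamma}\|2\gamma d_++r-\gamma r_+\|^2.\end{aligned}\tag{3.8}$$

Indeed, both sides expand to

$$-\tfrac\nu2\|d\|^2-\tfrac{\sqrt2}4\|r\|^2-\nu\langle d,d_+\rangle+\langle r,r_+-d_+\rangle-(1-\tfrac\nu2)\|d_+\|^2+\gamma\langle d_+,r_+\rangle+(1-\tfrac{\sqrt2}4)\|r_+\|^2.$$

For $k\ge1$ set $V_k:=F_k+\nu F_{k-1}+\beta P(d^k,r^k)$. Adding (3.6) and (3.7) with weights $1-\nu$ and $\nu$, and using (3.8), gives

$$V_{k+1}-V_k\le\tfrac12W_{k,k+1}+\tfrac14W_{k-1,k+1}+Cz_k\qquad(k\ge1).\tag{3.9}$$

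For $k=0$, (3.6) and (3.8) with $d=0$ give

$$V_1\le2E+\tfrac34W_{0,1}+\tfrac\beta2\langle r^0,r^1\rangle+Cz_0.$$

Moreover, $\frac\beta2\langle r^0,r^1\rangle\le\frac52\beta\|r^0\|^2+\frac\beta{40}\|r^1\|^2\le\frac52E+\frac12V_1$. Hence $V_1\le9E+\frac32W_{0,1}+Cz_0$. Summing (3.9) and using $V_N\ge F_N$ proves (3.4). □

The error term in Lemma 2.2 depends on the value of $H$, and we have not assumed that the iterates are bounded. The next lemma controls the values of $H$ and the steps together.

**Lemma 3.3.** *There is a constant $K\ge1$ with the following property. Consider a run with initial energy $E$. Let $K\le\sigma\le\kappa\beta$ and $\delta\ge0$, and suppose that*

$$\|\nabla_yH(x',y)-\nabla_yH(x,y)\|\le(\kappa\beta-\sigma)\|A(x'-x)\|+\delta\tag{3.10}$$

*for all $x,x',y$ with $H(x,y)\le KE$. Then, for every integer $N\ge0$ with $N\delta^2\le E$,*

$$H(x^N,y^N)+\sigma Z_N\le KE.\tag{3.11}$$

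*Proof.* Note that $\beta\ge\sigma\ge1$. By (2.2),

$$H(x^N,y^N)\le2F_N+L_2\|r^N\|^2.\tag{3.12}$$

Thus (3.11) holds for $N=0$ if $K\ge3+L_2$.

Let $N\ge1$ with $N\delta^2\le E$, and assume (3.11) for all smaller indices. For $0\le i<j\le N$ put

$$p_{ij}:=\|u^j-u^i\|,\qquad q_{ij}:=L\|y^j-y^i\|+\delta.$$

Passing from $(x^i,y^i)$ to $(x^j,y^i)$ and then to $(x^j,y^j)$, we get from (3.10)

$$\|\lambda^j-\lambda^i\|\le(\kappa\beta-\sigma)p_{ij}+q_{ij}.\tag{3.13}$$

Since $(\kappa\beta-\sigma)^2-\kappa^2\beta^2\le-\kappa\beta\sigma$, it follows that

$$W_{i,j}\le-\kappa\sigma p_{ij}^2+p_{ij}^2+2q_{ij}^2.$$

By (3.3) and $N\delta^2\le E$, the sum of $p_{ij}^2+2q_{ij}^2$ over the pairs with $j-i\le2$ is at most $C(E+Z_N)$. Lemma 3.2 therefore yields

$$F_N+\frac{\kappa\sigma}2\sum_{k=1}^N\|d^k\|^2\le C(E+Z_N).$$

Inequality (3.13) also gives $\|r^k\|\le\|d^k\|+q_{k-1,k}/\beta$. Together with $\sigma\|r^0\|^2\le E$, this implies

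$$\sigma Z_N\le3\sigma\sum_{k=1}^N\|d^k\|^2+C(E+Z_N).$$

Combining the last two displays with (3.12), we find

$$H(x^N,y^N)+2\sigma Z_N\le C_1(E+Z_N),$$

where $C_1$ does not depend on $K$ or $N$. Take $K:=\max\{C_1,3+L_2\}$. Then $C_1Z_N\le\sigma Z_N$, and (3.11) follows. □

**Remark 3.4.** Lemma 3.3 also applies when a cross-block constant is known. Suppose that $\nabla_yH(\cdot,y)$ is $M$-Lipschitz for all $y$ and that $\kappa\beta\ge M/\sqrt\mu+K$. Taking $\sigma=K$ and $\delta=0$ gives $\sum_k\|w^{k+1}-w^k\|^2<\infty$. In case (S) the leading term of this threshold is about $1.31M/\sqrt\mu$, while the threshold in [6, (3.1)] is at least $2M/\sqrt\mu$.

**Lemma 3.5.** *Every run satisfies $\operatorname{res}(w^k)\ge\max\{1,\beta\}\|r^k\|$. If $\beta\ge1$ and $k\ge1$, then also*

$$\operatorname{res}(w^k)\le C\beta\big(\|y^k-y^{k-1}\|+\|r^k\|\big)+\|\nabla_xH(x^k,y^k)-\nabla_xH(x^k,y^{k-1})\|.$$

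*Proof.* Every element of $\partial\mathcal L_\beta(w^k)$ has $y$-component $-\beta r^k$ and $\lambda$-component $r^k$. For $k\ge1$, the optimality condition for $x^k$ shows that one such element has $x$-component

$$\beta A^T(y^k-y^{k-1}-r^k)+\nabla_xH(x^k,y^k)-\nabla_xH(x^k,y^{k-1}).$$

Both claims follow. □

These lemmas give the upper bound in (1.5).

**Theorem 3.6.** *Let Assumption 3.1 hold, in case (S) or (G). There are constants $\sigma_0$ and $C$ such that, whenever $\sigma_0\le\sigma\le\kappa\beta/2$, every run satisfies*

$$\min_{1\le k\le N}\operatorname{res}(w^k)^2\le\frac{C\beta^2E}{\sigma}\Big(\frac1N+e^{-2(\kappa\beta-\sigma)/\ell}\Big)\qquad(N\ge1).\tag{3.14}$$

*In particular, for $\beta\ge2\sigma_0/\kappa$,*

$$\inf_{k\ge1}\operatorname{res}(w^k)\le C\sqrt E\,\beta e^{-\kappa\beta/\ell},\tag{3.15}$$

$$\min_{1\le k\le N}\operatorname{res}(w^k)^2\le C\beta E\Big(\frac1N+e^{-\kappa\beta/\ell}\Big).\tag{3.16}$$

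*Proof.* Put $\tau:=(\kappa\beta-\sigma)/\ell-5$, so that $\tau\ge\sigma_0/\ell-5$. Choose $\sigma_0\ge K$ so large that $\tau\ge0$ and $e^{2\tau}\ge KL_2$. By Lemma 2.2, condition (3.10) holds with $\delta^2=KL_2Ee^{-2\tau}$. Hence (3.11) holds at all indices up to

$$N':=\min\big\{N,\lfloor e^{2\tau}/(KL_2)\rfloor\big\}\ge1.$$

For $1\le k\le N'$, Lemma 2.2 with the blocks interchanged gives

$$\|\nabla_xH(x^k,y^k)-\nabla_xH(x^k,y^{k-1})\|\le\sqrt\mu\,\beta\|y^k-y^{k-1}\|+e^{-\tau}\sqrt{KL_3E}.$$

By Lemma 3.5 and (3.3),

$$\sum_{k=1}^{N'}\operatorname{res}(w^k)^2\le C\beta^2Z_{N'}+CN'e^{-2\tau}E\le\frac{C\beta^2E}\sigma.$$

Divide by $N'$ and use $1/N'\le1/N+2KL_2e^{-2\tau}$ to obtain (3.14). Taking $\sigma=\sigma_0$ and $N\to\infty$ gives (3.15). Taking $\sigma=\kappa\beta/2$ gives (3.16). □

## 4 Sharpness

We now show that (3.15) is attained up to a constant factor in both cases. The examples are cycles on roots of unity, a device used in [5] for the heavy-ball method. Examples with a two-point domain appear in [15] for separable problems. We identify $\mathbb R^2$ with $\mathbb C$, so that $\langle x,y\rangle=\operatorname{Re}(\bar xy)$.

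**Theorem 4.1.** *Fix the constants in Assumption 3.1 and one of the cases (S), (G). There are $c_0,\bar\beta>0$ such that, for each $\beta\ge\bar\beta$, some problem of that class has a periodic run with $E\le2$ and*

$$\|Ax^k+y^k-b\|\ge c_0e^{-\kappa\beta/\ell},\qquad\operatorname{res}(w^k)\ge c_0\beta e^{-\kappa\beta/\ell}\qquad(k\ge0).$$

*The problem has $n=m=2$, $f_2=0$ and $H\in C^\infty$, and every subproblem along the run has a unique solution. The function $f_1$ is the indicator of a solid square in case (S), and of two points in case (G).*

*Proof.* By Lemma 3.5, it suffices to prove the first inequality. Take $A=-\sqrt\mu I$ and $b=0$. Using $\sqrt\mu\,x$ as the variable replaces $(L_3,\mu)$ by $(L_3/\mu,1)$ and leaves $\ell$, $E$ and $r^k$ unchanged. So we may assume $\mu=1$.

*Step 1: the problem.* Define

$$h(s,t):=\int_0^s\!\!\int_0^t\log^+\frac1{\max\{|p|,|q|\}}\,dq\,dp.$$

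This function is symmetric and continuously differentiable, with $h(-s,-t)=h(s,t)$ and $|h|\le\frac12$. The derivative of $h_s$ with respect to $s$ has modulus $\min\{|s|,|t|\}/|s|$ for $0<|s|<1$, and vanishes for $|s|>1$. Thus $h_s$ is $1$-Lipschitz in $s$. Furthermore,

$$|h_s(s,t)-t\log(1/a)|\le\int_0^a\log(a/q)\,dq=a\qquad\text{if }|s|,|t|\le a\le1.\tag{4.1}$$

The corresponding statements hold for $h_t$.

Choose $\zeta$, $\alpha$ and $X$ as follows. In both cases $|\alpha|=1$ and $\zeta X=X$.

| Case | $\zeta$ | $\alpha$ | $X$ |
|---|---|---|---|
| (G) | $-1$ | $1$ | $\{-1,1\}$ |
| (S) | $i$ | $(1-e^{i\pi/4})/\kappa$ | $\operatorname{conv}\{\pm1,\pm i\}$ |

Let $B>0$ be a constant to be fixed below, and put

$$\rho:=e^{-(\kappa\beta+B)/\ell},\qquad c:=(\kappa+B/\beta)\alpha.$$

We take $\beta$ large in terms of $B,L_2,L_3$. In particular, $|c|\le1$ and $\beta>\max\{L_2,L_3\}$. The constants in $O(\cdot)$ below depend only on $L_2,L_3$, and not on $B$.

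Let $\tilde h$ be the convolution of $h$ with a smooth even probability density supported in $[-\rho,\rho]^2$. Let $f_1$ be the indicator of $\rho X$, let $f_2=0$, and set

$$H(x,y):=1+\tilde h\big(\sqrt{L_3}\operatorname{Re}(\alpha x),\sqrt{L_2}\operatorname{Re}y\big)+\tilde h\big(\sqrt{L_3}\operatorname{Im}(\alpha x),\sqrt{L_2}\operatorname{Im}y\big).$$

Then $H$ is smooth and nonnegative, satisfies (1.4), and obeys $H(\zeta x,\zeta y)=H(x,y)$.

Apply (4.1) with $a=(1+\sqrt{L_2}+\sqrt{L_3})\rho$. The convolution preserves linear functions, and $\ell\log(1/\rho)=\beta|c|$. Hence

$$\nabla_xH(x,y)=\beta\bar cy+O(\rho),\qquad\nabla_yH(x,y)=\beta cx+O(\rho)\qquad(|x|,|y|\le\rho).\tag{4.2}$$

*Step 2: the $y$- and $\lambda$-updates.* On the disc $|y|\le\rho$ consider

$$T(y):=\rho-\frac{1-\bar\zeta}\beta\nabla_yH(\rho,y)=\rho\big(1-(1-\bar\zeta)c\big)+O(\rho/\beta).$$

In both cases $|1-(1-\bar\zeta)\kappa\alpha|=\sqrt2-1$. Thus $|T(y)|\le\rho/2$ for large $\beta$, and Brouwer's theorem gives a fixed point $y^0$ with $|y^0|\le\rho/2$. Define

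$$x^0:=\rho,\qquad\lambda^0:=\nabla_yH(x^0,y^0),\qquad w^k:=\zeta^kw^0.$$

The symmetry of $H$ and the equation $T(y^0)=y^0$ give

$$\lambda^k=\nabla_yH(x^k,y^k),\qquad\lambda^{k+1}-\lambda^k=\beta(x^{k+1}-y^{k+1}).$$

So the multiplier update holds, and $y^{k+1}$ is a stationary point of its subproblem. That subproblem is strongly convex, so $y^{k+1}$ is its unique solution.

*Step 3: the $x$-update.* By symmetry, it suffices to show that $\zeta\rho$ is the unique minimizer over $\rho X$ of

$$\psi(x):=H(x,y^0)+\langle\lambda^0,x\rangle+\tfrac\beta2|x-y^0|^2.$$

By (4.2), for $|x|\le\rho$,

$$\nabla\psi(x)=\beta(x-\rho\xi)+O(\rho),\qquad\xi:=(1-\bar c)\big(1-(1-\bar\zeta)c\big)-c.$$

In case (G), $c$ is real and

$$\xi=2(1-c)^2-1=-2(c-\kappa)(2-c-\kappa)\le-B/\beta.$$

Integrating along $[-\rho,\rho]$ gives

$$\psi(\rho)-\psi(-\rho)=-2\beta\rho^2\xi+O(\rho^2)\ge\big(2B-O(1)\big)\rho^2.$$

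This is positive for a sufficiently large fixed $B$.

In case (S), we have

$$\operatorname{Re}\xi=1-3\operatorname{Re}c+\operatorname{Im}c+|c|^2,\qquad\operatorname{Im}\xi=-\operatorname{Re}c-\operatorname{Im}c+|c|^2.$$

Write $c=t(1-e^{i\pi/4})$ with $t=1+B/(\kappa\beta)$. Then

$$\operatorname{Im}(\xi-i)-\operatorname{Re}\xi=2(t-1),\qquad\operatorname{Im}(\xi-i)+\operatorname{Re}\xi=2\kappa^2t(t-1).$$

Both numbers are at least $B/\beta$. So, for a sufficiently large fixed $B$, the vector

$$v:=-\nabla\psi(i\rho)=\beta\rho(\xi-i)+O(\rho)$$

satisfies $\operatorname{Im}v>|\operatorname{Re}v|$. It therefore lies in the normal cone of $\rho X$ at $i\rho$. Since $\psi$ is strongly convex, $i\rho$ is the unique minimizer.

Thus $\{w^k\}$ is a run, and $|r^k|=|\rho-y^0|\ge\rho/2$. Also $E=H(\rho,\rho)+\beta|r^0|^2\to1$ as $\beta\to\infty$. The theorem follows with $c_0=\frac12e^{-B/\ell}$. □

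Fix a class as in Theorem 4.1. Call $\beta>0$ *$\epsilon$-admissible* if every run with $E\le2$, on every problem of the class, has an iterate with $\operatorname{res}(w^k)\le\epsilon$.

**Corollary 4.2.** *The following hold as $\epsilon\downarrow0$.*

(i) *The infimum of the $\epsilon$-admissible penalties is*

$$\frac1\kappa\sqrt{\frac{L_2L_3}\mu}\,\Big(\log\frac1\epsilon+\log\log\frac1\epsilon\Big)+O(1).$$

(ii) *The worst-case number of iterations needed to reach $\operatorname{res}(w^k)\le\epsilon$ from $E\le2$, minimized over the fixed penalty $\beta$, is $\Theta(\epsilon^{-2}\log(1/\epsilon))$.*

*Proof.* (i) The upper bound follows from (3.15).

For the lower bound, first let $\beta<\bar\beta$. Take the example for $\bar\beta$ and multiply $H$ and the multipliers by $\beta/\bar\beta$. This gives a problem in the class and a run with penalty $\beta$, with $E\le2$ and the same $r^k$. By Lemma 3.5, its residuals are at least $c_0e^{-\kappa\bar\beta/\ell}$.

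Hence, for small $\epsilon$, an admissible $\beta$ satisfies $\beta\ge\bar\beta$. Theorem 4.1 then gives

$$\kappa\beta/\ell\ge\log(1/\epsilon)+\log(c_0\beta).$$

This first shows that $\beta$ is at least a constant multiple of $\log(1/\epsilon)$. Substituting that bound on the right proves (i).

(ii) For the upper bound, use (3.16) with $\beta=(3\ell/\kappa)\log(1/\epsilon)$.

For the lower bound, take $n=m=1$, $A=-\sqrt\mu$, $b=0$ and $f_1=H=0$. Put $s:=2\epsilon/\sqrt\mu$, and assume $s^2\le L_1$. Let $f_2(y)=L_1y^2/2$ for $|y|\le s/L_1$, and $f_2(y)=s|y|-s^2/(2L_1)$ otherwise. Start at the feasible point with $y^0=2/s$ and $\lambda^0=s$, so that $E\le2$. For $k\le\beta/s^2$, the iterates satisfy

$$u^k=y^k=2/s-ks/\beta,\qquad\lambda^k=s,\qquad\operatorname{res}(w^k)=2\epsilon.$$

So at least $\mu\beta/(4\epsilon^2)$ iterations are needed. The worst-case count is finite only for admissible $\beta$, and (i) completes the proof. □

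In Theorem 4.1 the problem depends on $\beta$. If $\nabla H$ is not required to be jointly Lipschitz near the solution, a single problem prevents convergence for all penalties and all nontrivial starting points.

**Theorem 4.3.** *Let $n=m=2$, $A=-I$, $b=0$, $f_1(x)=\frac12|x|^2$, $f_2=0$, and*

$$H(x,y):=1+\langle(1+i)x,y\rangle\log\Big(1+\frac1{|x|^2+|y|^2}\Big),\qquad H(0,0):=1.$$

*Then Assumption 3.1 holds. For every $\beta>0$, $\mathcal L_\beta$ is a KL function whose only critical point is $0$, and $(x,y)=(0,0)$ solves (1.1). Every sequence generated by (1.3) from any $(y^0,\lambda^0)\ne(0,0)$ is bounded and does not converge, and $\operatorname{res}(w^k)\not\to0$.*

*Proof.* Write $\alpha:=1+i$, $s:=|x|^2+|y|^2$ and $\theta(s):=\log(1+1/s)$. We have

$$|\langle\alpha x,y\rangle|\le s/\sqrt2,\qquad s\theta(s)\le1,\qquad|\theta'(s)|=\frac1{s(1+s)},\qquad|\theta''(s)|\le\frac1{s^2}.$$

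Hence $H\ge0$, the gradient $\nabla H$ is continuous and bounded, and $\nabla^2_{xx}H$ and $\nabla^2_{yy}H$ are bounded off the origin. This proves Assumption 3.1. Off the origin,

$$\nabla_yH=\alpha\theta(s)x+2\theta'(s)\langle\alpha x,y\rangle y,\qquad\nabla_xH=\bar\alpha\theta(s)y+2\theta'(s)\langle\alpha x,y\rangle x.$$

So there are complex numbers $\eta,\eta'$ of modulus at most $3$, depending on the point, such that

$$\nabla_yH=(\alpha\theta(s)+\eta)x,\qquad\nabla_xH=(\bar\alpha\theta(s)+\eta')y.\tag{4.3}$$

On the feasible set the objective equals $1+\frac12|x|^2+|x|^2\theta(2|x|^2)$. Its radial derivative is positive for $x\ne0$, because $(s\theta(s))'>0$. This identifies the solution and the unique critical point.

The function $\mathcal L_\beta$ is continuously differentiable and definable in the real exponential field. That structure is o-minimal [17], and continuously differentiable functions definable in an o-minimal structure have the KL property [8].

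The iterates satisfy

$$\begin{cases}(1+\beta)x^{k+1}+\lambda^k+\nabla_xH(x^{k+1},y^k)-\beta y^k=0,\\ \lambda^{k+1}=\nabla_yH(x^{k+1},y^{k+1})=\lambda^k+\beta(x^{k+1}-y^{k+1}).\end{cases}\tag{4.4}$$

Thus $\lambda^k$ and $x^k-y^k$ are bounded, and $|x^{k+1}|\le\frac\beta{1+\beta}|x^k|+\text{const}$. The sequence is therefore bounded. If it converges, or if $\operatorname{res}(w^k)\to0$, then all its cluster points are critical, so $w^k\to0$. It remains to exclude this.

Suppose that $w^k\to0$. By (4.3) and (4.4), for large $k$ we can write

$$x^k=p_k\lambda^k,\qquad y^k=-q_k\big(\lambda^k+(1+\beta)x^{k+1}\big).$$

Here $p_k=(\alpha\theta+\eta)^{-1}$ is evaluated at $(x^k,y^k)$, and $q_k=(\bar\alpha\theta+\eta'-\beta)^{-1}$ at $(x^{k+1},y^k)$. Each is set to zero if its point is the origin. Since $\theta(s)\to\infty$ as $s\downarrow0$, we have $p_k,q_k\to0$, and eventually $\operatorname{Re}p_k\ge|p_k|/2$ and $\operatorname{Re}q_k\ge|q_k|/2$. The multiplier update now reads

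$$\lambda^{k-1}=(1-\beta p_k-\beta q_k)\lambda^k-\beta(1+\beta)q_kp_{k+1}\lambda^{k+1}.$$

Let $t_k:=\beta(|p_k|+|q_k|)$. For large $k$, the first coefficient has modulus at most $(1-t_k+t_k^2)^{1/2}\le1-t_k/4$, and the second at most $t_k/4$. Hence

$$|\lambda^{k-1}|\le\max\{|\lambda^k|,|\lambda^{k+1}|\}.$$

So $\max\{|\lambda^k|,|\lambda^{k+1}|\}$ is eventually nondecreasing. Since it tends to zero, $w^k=0$ for all large $k$.

Finally, suppose $y^{k+1}=\lambda^{k+1}=0$ for some $k\ge0$. Since $\nabla_yH(x,0)=\alpha\theta(|x|^2)x\ne0$ for $x\ne0$, (4.4) gives $x^{k+1}=0$ and $\lambda^k=0$. If $y^k\ne0$, the first line of (4.4) would give $\bar\alpha\theta(|y^k|^2)=\beta$. This is impossible because $\bar\alpha$ is not real. Backward induction yields $(y^0,\lambda^0)=(0,0)$, a contradiction. □

**Remark 4.4.** The problem in Theorem 4.3 has a continuously differentiable $H$ and satisfies items (i)–(iii) and (v) of [6, Assumption 3.1]. So, for such $H$, the joint Lipschitz hypothesis (iv) cannot be removed from [6, Theorem 3.6], however large the penalty.

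## 5 Conclusions

Under Assumption 3.1, the block Lipschitz constants determine the worst-case accuracy of ADMM with a large fixed penalty, although they do not ensure convergence. For bounded initial energy, this accuracy has exact order $\beta e^{-\kappa\beta/\ell}$. Semiconvexity of $f_1$ is not needed for exponential accuracy, but it raises the optimal $\kappa$ from $1-1/\sqrt2$ to $\sqrt{2-\sqrt2}$. Our upper bounds concern the best iterate of the two-block method. We have not determined the corresponding behavior of the last iterate, or the exponents for three or more blocks.
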